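# Removing shared entanglement from blind compression at finite error

Claude

*Autonomous unpublished manuscript*

## Abstract

In *blind* compression, Alice receives many copies of a register $C$ that is correlated with a reference $X$, such as the label of a state drawn from an ensemble. She must enable Bob to reproduce this correlation. For vanishing error, the Koashi–Imoto decomposition shows that shared entanglement is useful only for teleportation and dense coding. The decomposition is unstable, however, and does not cover errors that stay fixed while the dimension of $C$ grows.

We show that entanglement can also be removed at finite error. Let $R(\varepsilon)$ be the entanglement-assisted bit rate at per-copy error $\varepsilon$. For every finite-dimensional source, $R(\varepsilon)$ qubits per copy suffice *with no shared resource* at error $3\lambda^{1/3}$, where $\lambda=O(\varepsilon\ln(2|X|/\varepsilon))$ does not depend on the dimension of $C$. The coefficient of $R(\varepsilon)$ is optimal. If the source is a real matrix in some product basis, there is moreover, for every $\eta>0$, an unassisted scheme with bit rate $c$ and qubit rate $q$ such that $c+2q\le(1+\eta)R(\varepsilon)$, at error $O_\eta(\sqrt\lambda)$. Both results are informative when $\lambda$ is small. The main tool is a new inequality for Gibbs states of reflection positive Hamiltonians, which bounds the reflected entropy by the mutual information plus an energy term.

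## 1 Introduction

### 1.1 Blind compression with and without assistance

A recurring problem in quantum information theory is to determine how much a shared resource can reduce the cost of a task. We study this problem for data compression. A *source* is a state $\rho_{XC}$ on finite-dimensional registers. The main example is an ensemble of mixed states,
$$\rho_{XC}=\sum_x p(x)\,|x\rangle\langle x|_X\otimes\rho^x_C ,$$
but $X$ may also be quantum. A Referee prepares $\rho_{XC}^{\otimes n}$ and gives $C_1\cdots C_n$ to Alice. She sends a message to Bob, who outputs $C_1'\cdots C_n'$. The cost depends on three choices.

- The task is *blind* if Alice has no access to the registers $X_i$, and *visible* if she is told the labels. We consider the blind task.
- A protocol is *assisted* if Alice and Bob share an entangled state of their choice. It is *unassisted* if they share nothing, not even randomness.
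- The error is *global* if it is measured on all copies together, and *local* if it is measured on each pair $X_iC_i'$.

At local error $\varepsilon$ in trace distance, let $R(\varepsilon)$ be the best assisted bit rate and $Q(\varepsilon)$ the best unassisted qubit rate. The best assisted qubit rate is $R(\varepsilon)/2$, and teleportation gives $R(\varepsilon)\le 2Q(\varepsilon)$.

The case of vanishing error is well understood. Extending Schumacher's theorem [2], Koashi and Imoto [3] split a source into a classical part of entropy $I_C$, a quantum part of entropy $I_Q$, and a redundant part. They showed that $I_C$ bits and $I_Q$ qubits suffice, and that the unassisted qubit rate is $I_C+I_Q$. The assisted bit rate is $I_C+2I_Q$ [4]. Two conclusions follow.

1. Each assisted bit can be replaced by one unassisted qubit.
2. The best assisted protocol compresses without assistance and then teleports the quantum part of the message.

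Kuroiwa's strong converse [5] shows that the optimal rates are unchanged at any fixed global infidelity below one.

Finite local error is different. Anshu, Leung and Touchette [1] showed that the rate can collapse far below the Koashi–Imoto value at errors that are polynomially small in $|C|$. They pointed out that states almost fixed by a channel need not be close to its fixed points, so the decomposition cannot simply be perturbed. They asked for an understanding of the trade-off between error and rate.

Several results have followed. Kuroiwa and Leung [6] proposed approximating each copy separately and then applying a block code, and showed large savings in examples. Baghali Khanian, Kuroiwa and Leung [7] expressed the assisted rate as a minimum of a mutual information, and the unassisted rate through a regularized entanglement of purification. For single copies, classical sources can be stored in a memory whose size depends only on $|X|$ and the error [8], while quantum sources in general cannot [9, 10].

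To our knowledge, no bound on the unassisted rate in terms of the assisted rate was known that is uniform in $|C|$. The formulas of [7] do not supply one, because the entanglement of purification of a state can be far larger than its mutual information [11]. In one-shot visible compression, entanglement is in fact known to be indispensable [12].

### 1.2 Main results, techniques and consequences

We prove versions of both conclusions above at errors that do not depend on $|C|$. For $\varepsilon\in(0,1)$, put
$$\lambda=2\varepsilon\ln|X|+(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ln\varepsilon . \tag{1}$$

**Theorem 1.** *For every source, every $\varepsilon\in(0,1)$ and every $\eta>0$, there are single-copy channels $\mathcal E:C\to M$ and $\mathcal D:M\to C$ with*
$$S(\mathcal E(\rho_C))\le(1+\eta)R(\varepsilon),\qquad \tfrac12\|\mathcal D\mathcal E(\rho_{XC})-\rho_{XC}\|_1\le\sqrt{3(1+1/\eta)\lambda}.$$
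*Moreover,*
$$Q(3\lambda^{1/3})\le R(\varepsilon)\le 2Q(\varepsilon). \tag{2}$$

Up to this change of error, entanglement therefore saves at most the factor two of dense coding. Letter-by-letter encoding followed by Schumacher compression, in the spirit of [6], is also within a factor $2(1+\eta)$ of the best unassisted block code. The coefficient of $R(\varepsilon)$ in the first inequality of (2) cannot be lowered: for $m$ equiprobable orthogonal states, both sides tend to $\ln m$ as $\varepsilon\to0$.

Call a source *real* if $\rho_{XC}$ has real entries for some choice of orthonormal bases of $X$ and $C$. This includes every ensemble of real symmetric density matrices, commuting or not.

**Theorem 2.** *For every real source, every $\varepsilon\in(0,1)$ and every integer $r\ge1$, there are $c,q\ge0$ with*
$$c+2q\le(1+2/r)\,R(\varepsilon)$$
*and the following property. For every $\delta>0$, some unassisted protocol has bit rate $c+\delta$, qubit rate $q+\delta$, and local error at most $\sqrt{6(2r+3)^r\lambda}$.*

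Teleporting the qubits costs $c+2q$ bits in total. For real sources this recovers the assisted rate, up to the factor $1+2/r$ and the change of error.

Theorems 1 and 2 are informative only when $\lambda$ is small. A simpler argument covers errors of any size, with a worse factor.

**Theorem 3.** *For every source with $|X|\ge2$, every $\varepsilon\in(0,1)$ and every $\delta>0$, there are single-copy channels $\mathcal E,\mathcal D$ with error at most $\varepsilon+\delta$ and*
$$S(\mathcal E(\rho_C))\le 4R(\varepsilon)\ln|X|/\delta .$$
*There is also a single-copy code with the same error whose memory satisfies $\ln|M|\le 64R(\varepsilon)\ln|X|/\delta^3$.*

For fixed $|X|$, single-copy lower bounds such as those of [9, 10] thus extend to assisted block codes, up to a constant factor and at a smaller constant error.

Our proofs describe a channel by the bipartite state $\omega$ that it produces from a purification of $\rho_C$. With entanglement, the channel costs the mutual information $I(\omega)$. Without entanglement, it costs at most the reflected entropy $S_{\rm refl}(\omega)$ of Dutta and Faulkner [13]. The difference, called the Markov gap [14], can be large. We control it in three steps.

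- We construct from the source a reflection positive Hamiltonian $H\ge0$ whose energy measures the error of a channel.
- We replace $\omega$ by the state that minimizes $I(\omega)+\beta\operatorname{Tr}\omega H$ with the same marginals, for a suitable $\beta>0$. The minimizer is a Gibbs state.
- We prove that such Gibbs states satisfy $S_{\rm refl}(\omega)\le I(\omega)+\beta\operatorname{Tr}\omega H$.

The last inequality is the main new ingredient. The thermal area laws of [15, 16] bound correlations through the *strength* of the interaction. Ours uses the *energy* of the state, which is small for an accurate protocol.

Several ideas come from elsewhere. Reflection positivity is used in the form familiar from [17], and $H$ is a KMS-symmetric generator of the kind studied in [18]. Simplifying a state by maximizing entropy follows [19]. The choice of a Gibbs state was suggested by the relation between heat kernel decay and small almost invariant sets [20]. The interpolation arguments adapt methods of [21, 22, 23]. Lemma 6 is related to the theorem of Mazzola, Renner and Sutter [24] that entanglement cost is determined by states with the correct single-copy marginals. We need a one-way protocol with a bound on its classical communication, so we give a separate construction.

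### 1.3 Conclusion

The Koashi–Imoto decomposition is fragile, but its consequences for entanglement assistance are stable in the sense of Theorems 1 and 2. Three questions remain. We do not know whether Theorem 2 holds for sources that are not real. We do not know whether the term $\ln|X|$ in (1) is needed, although it disappears when the error is measured by lost mutual information (Theorem 5). Finally, our bounds compare rates at two different errors, and the best relation between these errors is open.

## 2 Notation and information theoretic tools

### 2.1 Basic notions

Logarithms are natural, so a classical or quantum register of dimension $D$ costs $\ln D$. We omit identity maps and identity operators on other registers.

Fix a basis of $C$, let $\bar C$ be a copy of $C$, and let $\bar Y$ be the entrywise conjugate of $Y$. Put $|Y\rangle=\sum_{ij}Y_{ij}|i\rangle_C|j\rangle_{\bar C}$ and $\langle Y,Z\rangle=\operatorname{Tr}Y^\dagger Z$. Then
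$$(A\otimes\bar A)|Y\rangle=|AYA^\dagger\rangle. \tag{3}$$

Write $\rho=\rho_C$. By restricting Alice's input to its support, we assume that $\rho$ is invertible. Let $\phi=|\sqrt\rho\rangle\langle\sqrt\rho|$, which has marginals $\rho$ and $\bar\rho$. For a channel $\mathcal N:C\to B$, let $\omega_{\mathcal N}=\mathcal N(\phi)$. For Hermitian $Y,Z$,
$$\operatorname{Tr}[\omega_{\mathcal N}(Y\otimes\bar Z)]=\operatorname{Tr}[Y\mathcal N(\sqrt\rho\,Z\sqrt\rho)]. \tag{4}$$

### 2.2 List of quantities

We write $S$ for von Neumann entropy and $D$ for relative entropy.

1. **Trace distance and fidelity:** $\Delta(\sigma,\tau)=\frac12\|\sigma-\tau\|_1$ and $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$.
2. **Mutual information:** $I(\omega)=I(A:B)_\omega$ for a bipartite state $\omega_{AB}$. For a channel, $I(\mathcal N)=I(\omega_{\mathcal N})$.
3. **Information loss:** $\operatorname{loss}(\mathcal N)=I(X:C)_{\rho_{XC}}-I(X:B)_{\mathcal N(\rho_{XC})}$.
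4. **Reflected entropy** [13]: Let $\sqrt{\omega_{AB}}=\sum_js_jE_j\otimes E_j'$ be an operator Schmidt decomposition, so $s_j>0$ and both families are orthonormal. Then
$$S_{\rm refl}(\omega)=-\sum_js_j^2\ln s_j^2 .$$
This is the entropy of $AA^*$ in the canonical purification $|\sqrt\omega\rangle=\sum_js_j|E_j\rangle_{AA^*}|E_j'\rangle_{BB^*}$. The marginals of this vector on $AB$ and $A^*B^*$ are $\omega$ and $\bar\omega$.

### 2.3 Facts used in the proofs

**Fact 1** (Uhlmann's theorem). Every state on $B\bar C$ with marginal $\bar\varrho$ on $\bar C$ is obtained from $|\sqrt\varrho\rangle$ by a channel $C\to B$. The channel is unique if $\varrho$ is invertible. Likewise, $\rho_{XC}=\mathcal M(\phi)$ for a channel $\mathcal M:\bar C\to X$. For matrices of equal shape, $F(YY^\dagger,ZZ^\dagger)\ge|\langle Z,Y\rangle|$. For states, $\Delta\le\sqrt{2(1-F)}$.

**Fact 2** (Alicki–Fannes–Winter [25]). If $\Delta(\sigma_{XB},\tau_{XB})\le\varepsilon$, then $|S(X|B)_\sigma-S(X|B)_\tau|\le\lambda$.

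**Fact 3** (Poisson and Harnack). If an entire function is bounded on a vertical strip, then each interior value is an average of its boundary values. If $u\ge0$ is harmonic on the unit disc, then $u(w)\ge\frac{1-|w|}{1+|w|}u(0)$.

**Fact 4** (Norm bounds). Channels contract the trace norm of every operator, and unital completely positive maps contract the operator norm. For Hermitian $Y,Z$, the Trotter formula and Hölder's inequality give $\|e^{Y+iZ}\|_2\le\|e^Y\|_2$.

**Fact 5** (Instrument compression [26], followed by Schumacher compression conditioned on the outcome). Let an instrument act on one half of a pure state with reference $\bar A$, producing a classical outcome $J$ and a quantum register $M$. For every $\delta>0$ and all large $n$, Alice can deliver $M^n$ to Bob using shared randomness, bit rate $I(J:\bar A)+\delta$ and qubit rate $S(M|J)+\delta$. The resulting state of $M^n\bar A^n$ is within $\delta$ of the ideal one.

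## 3 An area law for reflection positive Hamiltonians

**Definition 1.** An operator $H$ on $C\bar C$ is *reflection positive* if
$$H=U\otimes\mathbb 1+\mathbb 1\otimes\bar U-\sum_ja_j\otimes\bar a_j$$
for Hermitian operators $U$ and $a_j$.

By (3), operators of the form $\sum_jA_j\otimes\bar A_j$ represent completely positive maps. This class is closed under sums, products and limits. The Trotter formula shows that it contains $e^{-tH}$ for every reflection positive $H$ and every $t\ge0$.

**Theorem 4.** *Let $H$ be reflection positive and positive semidefinite. Let $G=V\otimes\mathbb 1+\mathbb 1\otimes W$, with $V,W$ Hermitian, be such that $\omega=e^{-H-G}$ has trace one. Then*
$$S_{\rm refl}(\omega)\le I(\omega)+\operatorname{Tr}\omega H .$$

*Proof.* Let $\alpha,\gamma$ be the marginals of $\omega$, and put $P=\alpha\otimes\gamma$. With $\sqrt\omega=\sum_js_jE_j\otimes E_j'$, define
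$$\Omega(z)=P^{(1-z)/4}\,e^{-(H+zG)/2}\,P^{(1-z)/4},\qquad f(z)=\sum_js_j^{\,z}\,\langle E_j\otimes E_j',\Omega(z)\rangle .$$
The function $f$ is entire, and by Fact 4 it is bounded on $0\le\operatorname{Re}z\le1$. Since $\Omega(1)=\sqrt\omega$, we have $f(1)=1$. We show that $|f|\le1$ on both boundary lines.

For $z=1+iy$, the powers of $P$ are unitary. The Cauchy–Schwarz inequality and Fact 4 give
$$|f(z)|\le\|\Omega(z)\|_2\le\|e^{-(H+G)/2}\|_2=1 .$$

For $z=iy$, the Trotter formula gives
$$e^{-(H+iyG)/2}=\lim_{n\to\infty}\big(e^{-H/2n}(v\otimes\bar w)\big)^n,\qquad v=e^{-iyV/2n},\quad\bar w=e^{-iyW/2n}.$$
Write $e^{-H/2n}=\sum_lA_l\otimes\bar A_l$. The $n$-th power equals $\sum_{\mathbf l}Y_{\mathbf l}\otimes\bar Z_{\mathbf l}$, where
$$Y_{\mathbf l}=A_{l_1}v\cdots A_{l_n}v,\qquad Z_{\mathbf l}=A_{l_1}w\cdots A_{l_n}w .$$
For any product operator, $\sum_j|\langle E_j\otimes E_j',Y\otimes Z\rangle|\le\|Y\|_2\|Z\|_2$. Also $|s_j^{iy}|=1$, and $P^{-iy/4}$ is a product unitary. Hence the $n$-th approximation to $f(iy)$ has modulus at most
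$$\sum_{\mathbf l}\|\alpha^{1/4}Y_{\mathbf l}\alpha^{1/4}\|_2\;\|\bar\gamma^{1/4}Z_{\mathbf l}\bar\gamma^{1/4}\|_2 . \tag{5}$$
Now
$$\sum_{\mathbf l}\|\alpha^{1/4}Y_{\mathbf l}\alpha^{1/4}\|_2^2\overset{(a)}=\sum_{\mathbf l}\langle\sqrt\alpha|Y_{\mathbf l}\otimes\bar Y_{\mathbf l}|\sqrt\alpha\rangle=\langle\sqrt\alpha|\big(e^{-H/2n}(v\otimes\bar v)\big)^n|\sqrt\alpha\rangle\overset{(b)}\le1 .$$
Here (a) uses (3), and (b) holds because $H\ge0$ and $v$ is unitary. The same bound holds for $\bar\gamma$ and $Z_{\mathbf l}$. By the Cauchy–Schwarz inequality, (5) is at most $1$.

Fact 3 now gives $|f|\le1$ on the strip. Since $f(1)=1$, it follows that $\operatorname{Re}f'(1)\ge0$. Differentiating,
$$f'(1)=\sum_js_j^2\ln s_j+\operatorname{Tr}[\sqrt\omega\,\Omega'(1)]=-\tfrac12S_{\rm refl}(\omega)-\tfrac12\operatorname{Tr}\omega\ln P-\tfrac12\operatorname{Tr}\omega G .$$
Substituting $-G=\ln\omega+H$ gives $2f'(1)=-S_{\rm refl}(\omega)+I(\omega)+\operatorname{Tr}\omega H$. ∎

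The potentials $V$ and $W$ are arbitrary, so the theorem applies to Gibbs states with prescribed marginals.

**Claim 1.** *Let $H$ be any Hermitian operator on a bipartite system. Among states with given invertible marginals, a minimizer of $I(\omega)+\operatorname{Tr}\omega H$ has the form $e^{-H-V\otimes\mathbb 1-\mathbb 1\otimes W}$ with $V,W$ Hermitian.*

*Proof.* The objective is $-S(\omega)+\operatorname{Tr}\omega H$ plus a constant. Let $P$ be the product of the marginals, and put $\omega_t=(1-t)\omega+tP$. Then
$$S(\omega_t)\ge(1-t)S(\omega)+tD(P\|\omega_t).$$
If $\omega$ is singular, then $D(P\|\omega_t)\to\infty$ as $t\to0$, so $\omega$ is not a minimizer. At an invertible minimizer, $\ln\omega+H$ is orthogonal to every Hermitian operator whose two partial traces vanish. It is therefore a sum of local terms. ∎

**Lemma 1** (Rounding). *Let $H\ge0$ be reflection positive, let $\omega_0$ be a state on $C\bar C$, and let $\eta>0$. There is a state $\omega$ with the same two marginals such that*
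$$S_{\rm refl}(\omega)\le(1+\eta)I(\omega_0),\qquad\operatorname{Tr}\omega H\le(1+1/\eta)\operatorname{Tr}\omega_0H .$$

*Proof.* If $H=0$ or $|C|=1$, take the product of the marginals. Otherwise, suppose first that $\omega_0$ is invertible and not a product state. Then $\beta=\eta I(\omega_0)/\operatorname{Tr}\omega_0H$ is positive and finite. Let $\omega$ minimize $I(\omega)+\beta\operatorname{Tr}\omega H$ with the marginals of $\omega_0$. Comparison with $\omega_0$ gives
$$I(\omega)+\beta\operatorname{Tr}\omega H\le(1+\eta)I(\omega_0).$$
The first assertion follows from Claim 1 and Theorem 4, applied to $\beta H$. The second follows from $I(\omega)\ge0$.

The states $\omega_0$ just treated are dense, and all quantities in the statement are continuous. The general case follows by passing to a convergent subsequence. ∎

## 4 Replacing assisted bits by unassisted qubits

This section proves Theorem 1 in three steps.

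- We extract a single-copy channel from an assisted protocol.
- We define the Hamiltonian of the source. We show that small information loss gives small energy, and that small energy gives high fidelity.
- We apply Lemma 1 and read off an encoder from the canonical purification.

### 4.1 Protocols and single-copy channels

**Definition 2.** In a protocol with bit rate $c$ and qubit rate $q$, Alice applies a channel to $C_1\cdots C_nE_A$. She sends a classical register $J$ and a quantum register $M$, with $\ln|J|\le nc$ and $\ln|M|\le nq$. Bob maps $JME_B$ to $C_1'\cdots C_n'$. The state of $E_AE_B$ is independent of the source, and these registers are absent in an unassisted protocol. The local error is the largest trace distance between the final state of a pair $X_iC_i'$ and $\rho_{XC}$.

Among protocols of any block length with local error at most $\varepsilon$, $R(\varepsilon)$ is the infimum of $c$ over assisted protocols with $q=0$, and $Q(\varepsilon)$ is the infimum of $q$ over unassisted protocols with $c=0$.

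The next lemma is the known converse bound [7]; see also [1].

**Lemma 2.** *There is a channel $\mathcal N:C\to C'$ with $\Delta(\mathcal N(\rho_{XC}),\rho_{XC})\le\varepsilon$, $I(\mathcal N)\le R(\varepsilon)$ and $\operatorname{loss}(\mathcal N)\le\lambda$.*

*Proof.* Run an assisted protocol with $q=0$ and local error at most $\varepsilon$ on $\phi^{\otimes n}$. Then
$$nc\overset{(a)}\ge I(\bar C^n:J|E_B)\overset{(b)}=I(\bar C^n:JE_B)\overset{(c)}\ge\sum_iI(\bar C_i:C_i').$$
Here (a) holds because $J$ is classical, and (b) because $E_B$ is independent of $\bar C^n$. Step (c) uses data processing and the independence of the registers $\bar C_i$.

The $i$-th term is $I(\mathcal N_i)$, where $\mathcal N_i$ runs the protocol with $\rho$ on the other inputs and keeps output $i$. Each $\mathcal N_i$ has error at most $\varepsilon$, and one of them has $I(\mathcal N_i)\le c$. Let $c\to R(\varepsilon)$ and use compactness of the set of channels. Fact 2 bounds the loss. ∎

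**Claim 2.** *If $\omega_{B\bar C}$ has marginal $\bar\rho$ on $\bar C$, there are channels $\mathcal E:C\to M$ and $\mathcal D:M\to B$ with $\omega_{\mathcal D\mathcal E}=\omega$ and $S(\mathcal E(\rho))=S_{\rm refl}(\omega)$.*

*Proof.* Take $M=BB^*$. Apply Fact 1 to the marginal of $|\sqrt\omega\rangle$ on $M\bar C$ to obtain $\mathcal E$. Let $\mathcal D$ discard $B^*$. ∎

### 4.2 The Hamiltonian of a source

Let $\xi=\sqrt{\rho_{XC}}$. For a channel $\Lambda$ on $C$ with $\Lambda(\rho)=\rho$, define
$$T_\Lambda(Y)=\rho^{-1/4}\Lambda(\rho^{1/4}Y\rho^{1/4})\rho^{-1/4},\qquad\operatorname{en}(\Lambda)=1-\langle\xi,T_\Lambda\xi\rangle .$$
We call the real number $\operatorname{en}(\Lambda)$ the *energy* of $\Lambda$.

Expand $\xi=\sum_jO_j\otimes\xi_j$ in an orthonormal basis $\{O_j\}$ of Hermitian operators on $X$. Put $a_j=\rho^{-1/4}\xi_j\rho^{-1/4}$, which is Hermitian. Let $U$ be the unique solution of
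$$U\sqrt\rho+\sqrt\rho\,U=\sum_ja_j\sqrt\rho\,a_j , \tag{6}$$
which is also Hermitian. From now on, $H$ is the reflection positive operator defined by this $U$ and these $a_j$.

**Lemma 3.** *We have $H\ge0$. For channels $\Lambda,\Gamma$ that fix $\rho$,*
$$\operatorname{Tr}\omega_\Lambda H=\operatorname{en}(\Lambda),\qquad\operatorname{en}(\Lambda\Gamma)\le2\operatorname{en}(\Lambda)+2\operatorname{en}(\Gamma).$$

*Proof.* Suppose that a positive map is self-adjoint for the Hilbert–Schmidt inner product and fixes $\sqrt\rho$. Every Hermitian operator lies between two multiples of $\sqrt\rho$, so its iterates under the map stay bounded. The map therefore has norm at most $1$.

By (6), $H|\sqrt\rho\rangle=0$. So this observation applies to the map represented by $e^{-H}$, and gives $H\ge0$. It also applies to $T_\Lambda^\dagger T_\Lambda$, and gives $\|T_\Lambda\|\le1$.

Multiplying (6) by $\sqrt\rho$ and taking the trace gives $2\operatorname{Tr}\rho U=\sum_j\|\xi_j\|_2^2=1$. By (4), $\operatorname{Tr}[\omega_\Lambda(a_j\otimes\bar a_j)]=\langle\xi_j,T_\Lambda\xi_j\rangle$. Together these prove $\operatorname{Tr}\omega_\Lambda H=\operatorname{en}(\Lambda)$.

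Since $T_\Lambda$ is a contraction, both $\|\xi-T_\Lambda\xi\|_2^2$ and $\|\xi-T_\Lambda^\dagger\xi\|_2^2$ are at most $2\operatorname{en}(\Lambda)$. The same holds for $\Gamma$. Using $T_{\Lambda\Gamma}=T_\Lambda T_\Gamma$,
$$\operatorname{en}(\Lambda\Gamma)=\operatorname{en}(\Lambda)+\operatorname{en}(\Gamma)-\langle\xi-T_\Lambda^\dagger\xi,\;\xi-T_\Gamma\xi\rangle\le2\operatorname{en}(\Lambda)+2\operatorname{en}(\Gamma).\qquad∎$$

**Lemma 4.** *For every channel $\mathcal N:C\to B$, there is a channel $\Lambda$ fixing $\rho$ with $I(\Lambda)\le I(\mathcal N)$ and $\operatorname{en}(\Lambda)\le\frac4\pi\operatorname{loss}(\mathcal N)$.*

*Proof.* Let $\sigma_{XB}=\mathcal N(\rho_{XC})$ and $\sigma=\sigma_B$. Restrict $B$ to the support of $\sigma$. Let $\Lambda$ be $\mathcal N$ followed by the Petz map
$$Y\mapsto\sqrt\rho\,\mathcal N^\dagger(\sigma^{-1/2}Y\sigma^{-1/2})\sqrt\rho .$$
Then $\Lambda(\rho)=\rho$, and $I(\Lambda)\le I(\mathcal N)$ by data processing. With $T(Y)=\sigma^{-1/4}\mathcal N(\rho^{1/4}Y\rho^{1/4})\sigma^{-1/4}$, we have $T_\Lambda=T^\dagger T$. Since $\|T\xi-\sqrt{\sigma_{XB}}\|_2^2\ge0$,
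$$\operatorname{en}(\Lambda)=1-\|T\xi\|_2^2\le2\big(1-\langle\sqrt{\sigma_{XB}},T\xi\rangle\big). \tag{7}$$

Taking powers on supports, define
$$f(z)=\operatorname{Tr}\Big[\sigma_{XB}^{\,z}\;\sigma^{-z/2}\,\mathcal N\big(\rho^{z/2}\rho_{XC}^{1-z}\rho^{z/2}\big)\,\sigma^{-z/2}\Big].$$
This function is entire and bounded on $0\le\operatorname{Re}z\le1$. On $\operatorname{Re}z=0$ we have $|f|\le1$, because $\mathcal N$ contracts the trace norm. On $\operatorname{Re}z=1$ we have $|f|\le1$, because $\|\sigma_{XB}^z\|_1=1$ and the map $Y\mapsto\sigma^{-1/2}\mathcal N(\sqrt\rho\,Y\sqrt\rho)\sigma^{-1/2}$ is unital and completely positive. Hence $u=1-\operatorname{Re}f$ is harmonic and non-negative on the strip.

Let $\Pi$ project onto the support of $\sigma_{XB}$. Since $0\le\mathcal N^\dagger(\Pi)\le\mathbb 1$ has expectation one in $\rho_{XC}$, it acts as the identity on the support of $\rho_{XC}$. Therefore $f(0)=1$, and
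$$f'(0)=-S(\sigma_{XB})+S(\sigma)-S(\rho)+S(\rho_{XC})=-\operatorname{loss}(\mathcal N).$$

The map $z\mapsto\tan\big(\frac\pi2(z-\frac12)\big)$ takes the open strip conformally onto the unit disc. Harnack's inequality thus gives
$$u(t)\ge\tan(\pi t/2)\,u(1/2)\qquad(0<t<1/2).$$
Dividing by $t$ and letting $t\to0$ yields $u(1/2)\le\frac2\pi\operatorname{loss}(\mathcal N)$. The right side of (7) is $2u(1/2)$. ∎

**Lemma 5.** *Let $\Lambda$ fix $\rho$, and put $\Lambda_t(Y)=\rho^{-it}\Lambda(\rho^{it}Y\rho^{-it})\rho^{it}$. For some real $t$,*
$$F(\Lambda_t(\rho_{XC}),\rho_{XC})\ge1-\operatorname{en}(\Lambda).$$

*Proof.* The entire function
$$g(z)=\operatorname{Tr}\big[\xi\,\rho^{-z}\Lambda(\rho^z\xi\rho^{1/2-z})\rho^{z-1/2}\big]$$
is bounded on $0\le\operatorname{Re}z\le\frac12$. It satisfies $g(\frac14)=1-\operatorname{en}(\Lambda)$ and $g(\frac12+it)=\overline{g(it)}$. By Fact 3, $|g(it)|\ge1-\operatorname{en}(\Lambda)$ for some $t$.

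Let $A_j$ be Kraus operators of $\Lambda_t$, and put $B_j=\rho^{1/2}A_j^\dagger\rho^{-1/2}$. Since $\Lambda_t(\rho)=\rho$, we have $\sum_jB_j^\dagger B_j=\mathbb 1$. Form the block rows $Y=(A_j\xi)_j$ and $Z=(\xi B_j^\dagger)_j$. Then $YY^\dagger=\Lambda_t(\rho_{XC})$ and $ZZ^\dagger=\rho_{XC}$, while
$$\langle Z,Y\rangle=\sum_j\operatorname{Tr}[\xi A_j\xi B_j]=\operatorname{Tr}[\xi\,\Lambda_t(\xi\rho^{1/2})\rho^{-1/2}]=g(it).$$
Fact 1 gives the assertion. ∎

### 4.3 The final bound

We first give a version in which no dimension appears.

**Theorem 5.** *For every source, every channel $\mathcal N:C\to B$ and every $\eta>0$, there are channels $\mathcal E:C\to M$ and $\mathcal D:M\to C$ with*
$$S(\mathcal E(\rho))\le(1+\eta)I(\mathcal N),\qquad1-F(\mathcal D\mathcal E(\rho_{XC}),\rho_{XC})\le\tfrac4\pi(1+1/\eta)\operatorname{loss}(\mathcal N).$$

*Proof.* Take $\Lambda$ from Lemma 4. Apply Lemma 1 to $\omega_\Lambda$, and apply Claim 2 to the resulting state. This gives $\mathcal E,\mathcal D$ with the required entropy. The channel $\Gamma=\mathcal D\mathcal E$ fixes $\rho$, and by Lemma 3,
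$$\operatorname{en}(\Gamma)\le\tfrac4\pi(1+1/\eta)\operatorname{loss}(\mathcal N).$$
Choose $t$ for $\Gamma$ by Lemma 5. Apply $\rho^{it}$ before $\mathcal E$ and $\rho^{-it}$ after $\mathcal D$. This gives the required fidelity and does not change $\mathcal E(\rho)$. ∎

*Proof of Theorem 1.* Apply Theorem 5 to the channel of Lemma 2. Since $\Delta\le\sqrt{2(1-F)}$ and $8/\pi<3$, the first assertion follows.

For (2), put $\mu=\lambda^{1/3}$. We may assume $3\mu<1$, since otherwise $Q(3\mu)=0$. Choose $\eta=\mu/(1-\mu)$, so that the single-copy error is at most $\sqrt3\,\mu$. Alice discards a uniformly random cyclic interval of $\lceil\mu n\rceil$ inputs and sends its starting point, at cost $\ln n$. She applies $\mathcal E$ to each remaining input and uses Schumacher compression. Bob decompresses, applies $\mathcal D$, and outputs a fixed state at the discarded positions.

The rate is at most $(1-\mu)(1+\eta)R(\varepsilon)+o(1)=R(\varepsilon)+o(1)$. The local error is at most $(1+\sqrt3)\mu+o(1)<3\mu$. The second inequality in (2) is teleportation. ∎

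## 5 Near optimality of teleportation for real sources

This section proves Theorem 2. Claim 2 discards the starred half of the canonical purification. For a real source, that half can carry a second copy of the data. The two copies are then correlated, and we use classical communication to create this correlation from independent inputs.

Work in bases where $\rho_{XC}$ is real, and choose each $O_j$ real or purely imaginary. Then each $a_j$ is real or purely imaginary, and $U$ is real. Hence $H$ is real and invariant under the exchange of $C$ and $\bar C$.

A *$k$-coupling* is a state $\omega$ on $C^k\bar C^k$ in which each of the $2k$ registers has marginal $\rho$. By Fact 1, the average of its pair marginals $\omega_{C_s\bar C_s}$ equals $\omega_\Gamma$ for a unique channel $\Gamma$ fixing $\rho$. Put
$$\operatorname{en}(\omega)=\operatorname{en}(\Gamma)=\frac1k\operatorname{Tr}\Big[\omega\sum_{s=1}^kH_{C_s\bar C_s}\Big].$$
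The sum of Hamiltonians here is positive semidefinite and reflection positive.

### 5.1 A protocol from a coupling

**Lemma 6.** *Let the source be real, and let $\omega$ be a $k$-coupling with $k\ge2$. Put*
$$c=\tfrac1kD(\omega_{\bar C^k}\|\rho^{\otimes k}),\qquad q=\tfrac1kS(\omega_{C^k}).$$
*For every $\delta>0$, there is an unassisted protocol with bit rate $c+\delta$, qubit rate $q+\delta$, and local error at most $\sqrt{2\operatorname{en}(\omega)}+\delta$.*

*Proof.* Let $\varrho=\overline{\omega_{\bar C^k}}$. By Fact 1, some channel $\mathcal G$ on $C^k$ takes $|\sqrt\varrho\rangle$ to $\omega$. The operator $L=\sqrt\varrho\,(\rho^{-1/2})^{\otimes k}$ takes $|\sqrt\rho\rangle^{\otimes k}$ to $|\sqrt\varrho\rangle$. Every one-site marginal of $\varrho$ is $\rho$, so for each site $s$,
$$\operatorname{Tr}_{\ne s}\big[L^\dagger L\,(\mathbb 1_s\otimes\rho^{\otimes(k-1)})\big]=\mathbb 1 . \tag{8}$$
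Alice will attempt to apply $L$ by weak measurements. Equation (8) ensures that, to first order, a failed attempt does not disturb any single site.

**The instrument.** Fix $b>0$, take a large integer $\nu$, and put $p=b/\nu$. Arrange $N=k^\nu$ copies of $\phi$ on the grid $[k]^\nu$. Initially every site is *free*. In round $t=1,\dots,\nu$, Alice tests each line in direction $t$ whose $k$ sites are all free. The test has Kraus operators
$$L_1=\sqrt p\,L,\qquad L_0=\sqrt{\mathbb 1-pL^\dagger L}.$$
On outcome $1$, the line is *matched* and its sites cease to be free. At the end she applies $\mathcal G$ to each matched line and resets each free site to a fixed pure state. Let $J$ be the record of all tests, and let $M=C^N$ be the quantum output.

Below, constants in $O(\cdot)$ depend only on $\omega$. The notation $o(1)$ refers to $\nu\to\infty$ with $b$ fixed, uniformly over sites and lines.

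**Error analysis.** Before round $t$, the subgrids obtained by fixing coordinates $t,\dots,\nu$ have evolved independently and identically. For a position $w\in[k]^{t-1}$ in such a subgrid, let $u_w$ be the probability that the site is free. Let $\theta_w$ be the state of its pair $C\bar C$ conditioned on being free, and put $d_w=\|\theta_w-\phi\|_1$.

A line in direction $t$ meets $k$ different subgrids, each at the same position $w$. It is therefore tested with probability $u_w^k$, and its state conditioned on being tested is $\theta_w^{\otimes k}$. For its $s$-th site,
$$\begin{aligned}u_{ws}\theta_{ws}&=(u_w-u_w^k)\,\theta_w+u_w^k\operatorname{Tr}_{\ne s}\big[L_0\theta_w^{\otimes k}L_0\big]\\&\overset{(a)}=u_w\big[(1-pu_w^{k-1})\,\theta_w+O(pd_w+p^2)\big].\end{aligned}$$
Step (a) uses $L_0=\mathbb 1-\frac p2L^\dagger L+O(p^2)$ and (8). Normalizing gives
$$d_{ws}+p\le(1+O(p))(d_w+p).$$
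Initially $d_w=0$, so $d_w\le pe^{O(b)}=o(1)$ in every round.

Each test thus succeeds with probability $p(1+o(1))\ge p/2$. Conditioned on success, the line is within $o(1)$ of $|\sqrt\varrho\rangle$. Later tests do not touch it, so its final state is within $o(1)$ of $\omega$.

It also follows that $u_{ws}\le u_w-\frac p2u_w^k$. Let $u$ be the final probability that a given site is free. These probabilities decrease from round to round, so summing over the rounds gives $\frac b2u^k\le1$. The average of the $N$ final pair marginals is therefore within $(2/b)^{1/k}+o(1)$ of $\omega_\Gamma$.

**Communication cost.** At most $N/k$ lines are matched. Subadditivity and concavity of entropy give
$$S(M|J)\le\sum_\ell\Pr[\ell\text{ is matched}]\,(kq+o(1))\le N(q+o(1)). \tag{9}$$

Order the lines by round, and expand
$$I(J:\bar C^N)=\sum_\ell I(J_\ell:\bar C^N|J_{<\ell}).$$
Whether $\ell$ is tested is determined by $J_{<\ell}$, and an untested line contributes nothing. Condition on $\ell$ being tested, and let $\tau=\rho^{\otimes k}+o(1)$ be the state of Alice's registers on it. The contribution is at most $I(J_\ell:\bar C^NJ_{<\ell})$. By data processing, this is at most the mutual information between the outcome and a purification of $\tau$, namely
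$$p_1D(\tau_1\|\tau)+p_0D(\tau_0\|\tau),\qquad p_j\tau_j=\sqrt\tau\,L_j^\dagger L_j\sqrt\tau ,$$
where $p_j$ is the probability of outcome $j$.

Here $\tau_1=\varrho+o(1)$ and $\tau_0=\tau+O(p)$, and the eigenvalues of $\tau$ are bounded away from zero. So the first divergence is $kc+o(1)$ and the second is $O(p^2)$. The expression equals $p_1(kc+o(1))$. Summing over lines,
$$I(J:\bar C^N)\le\sum_\ell\Pr[\ell\text{ is matched}]\,(kc+o(1))\le N(c+o(1)). \tag{10}$$

**The protocol.** Choose $b$ large and then $\nu$ large. Apply Fact 5 to $n$ copies of the instrument. By (9) and (10), the rates per input exceed $c$ and $q$ by arbitrarily little. A shared random cyclic shift of the $N$ positions, which Bob undoes, makes every output pair marginal arbitrarily close to $\omega_\Gamma$.

We remove the shared randomness as in [27]. There are $nN$ pair marginals, each a matrix of fixed size. By Hoeffding's inequality and a union bound, some list of $O(\ln(nN))$ values of the randomness reproduces all of them to any fixed accuracy. Alice picks a uniformly random entry and sends its index, at vanishing rate.

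Finally, choose $t$ for $\Gamma$ by Lemma 5. Alice first applies $\rho^{it}$ to every input, and Bob applies $\rho^{-it}$ to every output. On $\phi$, Alice's rotation equals a unitary on $\bar C$. So each pair marginal is conjugated by the product unitary that takes $\omega_\Gamma$ to $\omega_{\Gamma_t}$. Applying $\mathcal M$ from Fact 1 shows that the local error is at most $\sqrt{2\operatorname{en}(\omega)}+\delta$. ∎

### 5.2 Repeated purification

*Proof of Theorem 2.* Write $R=R(\varepsilon)$ and $h=4\lambda/\pi$. Lemmas 2 and 4 give a channel $\Lambda$ fixing $\rho$, with $I(\Lambda)\le R$ and $\operatorname{en}(\Lambda)\le h$.

We construct pure $2^i$-couplings $\psi_i$, starting from $\psi_0=\phi$. Given $\psi_i$, put $k=2^i$, and let $\omega_i$ be the result of applying $\Lambda^{\otimes k}$ to its registers $C^k$. Apply Lemma 1 to $\omega_i$, with the Hamiltonian $\sum_sH_{C_s\bar C_s}$ and $\eta=1/r$. Let $\psi_{i+1}$ be the canonical purification of the resulting state, with the starred registers regarded as $k$ further pairs.

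Since $\rho$ is real, $\psi_{i+1}$ is a $2k$-coupling. Since $H$ is real, its starred pairs have the same energy as its unstarred pairs. Lemmas 3 and 1 give
$$\operatorname{en}(\omega_i)\le2(\operatorname{en}(\psi_i)+h),\qquad\operatorname{en}(\psi_{i+1})\le(r+1)\operatorname{en}(\omega_i).$$
Thus $\operatorname{en}(\psi_i)+h$ grows by a factor of at most $2r+3$ in each step. As $\operatorname{en}(\psi_0)=0$,
$$\operatorname{en}(\omega_i)\le2(2r+3)^ih. \tag{11}$$

With $k=2^i$, define
$$c_i=\tfrac1kD\big((\omega_i)_{C^k}\|\rho^{\otimes k}\big),\qquad q_i=\tfrac1kS(\bar C^k)_{\omega_i},\qquad\kappa_i=\tfrac1kI(\omega_i).$$
The channel $\Lambda$ does not act on the barred registers. So $2kq_{i+1}$ is the reflected entropy bounded in Lemma 1, and
$$2q_{i+1}\le(1+1/r)\,\kappa_i . \tag{12}$$

Let $E$ be the environment of $\Lambda$. Evaluating entropies after the dilation of $\Lambda^{\otimes k}$ has acted on $\psi_i$,
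$$\begin{aligned}k(c_i+\kappa_i)&\overset{(a)}=kS(\rho)-S(C^k|\bar C^k)\overset{(b)}=kS(\rho)+S(C^k|E^k)\\&\overset{(c)}\le\sum_{s=1}^k\big(S(\rho)+S(C_s|E_s)\big)\overset{(d)}=kI(\Lambda).\end{aligned}$$
Here (a) holds because each output has marginal $\rho$, (b) because the total state is pure, and (c) by strong subadditivity. Step (d) holds because each input has marginal $\rho$. Therefore
$$c_i+\kappa_i\le R . \tag{13}$$

In particular, every $\kappa_i$ lies in $[0,R]$. So some $i\in\{0,\dots,r-1\}$ has $\kappa_i-\kappa_{i+1}\le R/r$. For this $i$, (12) and (13) give
$$c_{i+1}+2q_{i+1}\le R-\kappa_{i+1}+(1+1/r)\kappa_i\le(1+2/r)R .$$

Exchange the barred and unbarred registers of $\omega_{i+1}$, which does not change its energy, and apply Lemma 6. Its rates are $c=c_{i+1}$ and $q=q_{i+1}$. By (11), the error is at most $\sqrt{\frac{16}\pi(2r+3)^r\lambda}$ plus an arbitrarily small term. Since $16/\pi<6$, the theorem follows. ∎

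## Appendix A: Errors of arbitrary size

*Proof of Theorem 3.* Put $m=|X|$, take $\mathcal N$ from Lemma 2, and let $K=I(\mathcal N)$. If $K=0$, then $\mathcal N$ is a constant channel and no message is needed. Otherwise put $\beta=K/2\delta$, and let $B$ be the support of $\mathcal N(\rho)$. Consider
$$I(\omega)+\beta\operatorname{Tr}\big[Z(\mathcal M(\omega)-\rho_{XC})\big],$$
where $\omega_{B\bar C}$ ranges over states with the marginals of $\omega_{\mathcal N}$, and $Z$ over Hermitian operators with $\|Z\|_\infty\le1$. This function is continuous, convex in $\omega$ and affine in $Z$. By the minimax theorem it has a saddle point $(\omega,Z)$. Comparison with $\omega_{\mathcal N}$ gives
$$I(\omega)+2\beta\,\Delta(\mathcal M(\omega),\rho_{XC})\le K+2\beta\varepsilon .$$
Hence the code that Claim 2 associates with $\omega$ has error at most $\varepsilon+\delta$.

Let $H_Z$ be the compression of $\mathcal M^\dagger(Z)$ to $B\bar C$. It has norm at most $1$. Expanding $Z$ in the matrix units of $X$ writes $H_Z$ as a sum of $m^2$ tensor products of contractions. By Claim 1, $\omega=e^{-\beta H_Z-G}$ with $G$ a sum of local terms. Since $\operatorname{Tr}\omega=1$, we have $\|e^{-G/2}\|_2\le e^{\beta/2}$.

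The Dyson series gives $\sqrt\omega=\sum_{j\ge0}Y_j$, where
$$Y_j=(-\beta/2)^j\int e^{-t_0G/2}H_Z\,e^{-t_1G/2}\cdots H_Z\,e^{-t_jG/2}\,dt .$$
The integral is over the simplex $t_0+\dots+t_j=1$, of volume $1/j!$. Let $\|Y\|_{(p)}$ be the $\ell_p$ norm of the operator Schmidt coefficients of $Y$. This is a Schatten norm of a rearrangement of the entries of $Y$, and $\|Y\|_{(2)}=\|Y\|_2$. Apply Hölder's inequality first to the whole integrand, and then to each of its $m^{2j}$ product terms. This gives
$$\|Y_j\|_{(2)}\le e^{\beta/2}\frac{(\beta/2)^j}{j!},\qquad\|Y_j\|_{(1)}\le e^{\beta/2}\frac{(m^2\beta/2)^j}{j!}.$$

Put $\theta=1/(2\ln m)<1$ and $1/p=(1+\theta)/2$. Then $\|Y\|_{(p)}\le\|Y\|_{(1)}^\theta\|Y\|_{(2)}^{1-\theta}$ and $m^{2\theta}=e$. Summing over $j$ gives $\ln\|\sqrt\omega\|_{(p)}\le(1+e)\beta/2$. Shannon entropy is at most Rényi entropy of order $p/2$, so
$$S_{\rm refl}(\omega)\le\frac2\theta\ln\|\sqrt\omega\|_{(p)}\le\frac{(1+e)K\ln m}\delta\le\frac{4R(\varepsilon)\ln m}\delta .$$
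This proves the first assertion.

For the second, use the first with $\delta/2$, obtaining an entropy $S_0\le8R(\varepsilon)\ln m/\delta$. Put $\gamma=\delta^2/8$, where we may assume $\delta\le1$. The eigenvectors of $\mathcal E(\rho)$ with eigenvalue at least $e^{-S_0/\gamma}$ span a space of dimension at most $e^{S_0/\gamma}$. By Markov's inequality, this space has weight at least $1-\gamma$. Alice projects onto it and sends a fixed state in it if the projection fails. The fidelity with a purification is at least $1-\gamma$, so the added error is at most $\sqrt{2\gamma}=\delta/2$. ∎
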